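# An Asymptotically Minimax Test of Exponentiality Against Increasing Hazard Rates Under Hellinger Separation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The problem considered is that of deciding, from $n$ independent lifetimes subject to independent right censoring, whether a hazard rate is constant or increasing. All absolutely continuous distributions with nondecreasing hazard rate are allowed. Let $\Delta$ be twice the Hellinger distance from the law of an observation to the exponential model. For every censoring distribution, the greatest power that can be guaranteed at asymptotic level $\alpha$ when $n\Delta^2\ge c\sqrt{\log n}$ is shown to converge to $\Phi(\kappa c-z_\alpha)$, where $\kappa=1.336\ldots$ is explicit. A simple function of the total time on test plot attains this limit. Under the null hypothesis, every test that attains it agrees asymptotically with the Bayes test for a certain random hazard rate. The same constant is obtained for ordered normal means with known variance, where the likelihood ratio test is found to have minimax efficiency $0.43$.

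## 1. INTRODUCTION

Dykstra and Laud (1979) placed a prior on nondecreasing hazard rates by integrating a fixed function against a gamma process. Their simulations were designed to show whether the resulting estimates could tell an ageing population from an exponential one, which lies on the boundary of the model. This raises two questions. How little ageing can be detected when nothing is known about its form? And which prior on hazard rates leads to the best test? Both are answered here for large samples, with ageing measured by Hellinger distance.

Tests of exponentiality against increasing hazard rates go back at least to Proschan and Pyke (1967). Barlow (1968) considers likelihood ratio tests, and Bickel and Doksum (1969) study efficiency along parametric families. Barlow and Doksum (1972) give a minimax property of the cumulative total time on test statistic, for a supremum distance and a restricted class of tests. Hayakawa et al. (2001) propose a Bayesian nonparametric test.

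The closest earlier result concerns normal means. Wei, Wainwright and Guntuboyina (2019) show that the squared distance needed to distinguish a monotone vector of $n$ means from a constant one is of order $\sqrt{\log n}$. They also show that the likelihood ratio test of Bartholomew (1959) attains this order. To our knowledge, the exact minimax power and a test attaining it have not been found in either problem.

We find both. The hardest alternatives have about $\sqrt{\log n}$ small jumps, placed at random among the very early and the very late failures, each of size $1.579$ standard errors. They are obtained from the construction of Dykstra and Laud on replacing the gamma process by a sparse Poisson process. This prior depends on the sample size and on the censoring, but the resulting statistic needs no knowledge of the censoring distribution. The likelihood ratio test falls short of it by a constant factor.

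Several ingredients are borrowed. Least favorable priors concentrated on one nonzero amplitude occur in Ingster and Suslina (2003), and exponential averages of change point statistics in Andrews and Ploberger (1994). The Ornstein–Uhlenbeck approximation is standard in change point analysis (Csörgő and Horváth (1997)). Our way of identifying a likelihood ratio from its second moment follows Janson (1995). The new step is the inequality of Section 2, which shows that no monotone shape is harder to detect than a collection of isolated jumps.

## 2. AN INEQUALITY FOR CONCAVE FUNCTIONS

Let
$$\psi(z)=\int_0^z\frac{e^v-1}{v}\,dv=\sum_{k\ge1}\frac{z^k}{k\,k!}.$$
The function $\psi(z)/z^2$ is strictly convex on $(0,\infty)$ and tends to infinity at both ends. Denote its minimizer by $a^2$, with $a>0$, so that $e^{a^2}-1=2\psi(a^2)$. Put
$$\sigma^2=4\psi(a^2),\qquad \kappa=\frac{\sigma}{\sqrt2\,a^2}. \tag{2.1}$$
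Numerically $a\approx1.579$, $\sigma^2\approx22.20$ and $\kappa\approx1.336$. A change of variable gives
$$\int_{-\infty}^{\infty}\big[\exp(ze^{-|s|/2})-1\big]ds=4\psi(z). \tag{2.2}$$

Define $\phi(x)=e^{ax}-1$ for $0\le x\le a$, and $\phi(x)=\sigma^2x^2/(2a^2)$ for $x\ge a$. Since $\psi(z)/z^2$ increases beyond $a^2$, we have $e^z-1\ge2\psi(z)\ge\sigma^2z^2/(2a^4)$ there. Hence $\phi(x)\le e^{ax}-1$ for all $x\ge0$.

**THEOREM 2.1** Let $K$ be nonnegative and concave on $(0,1)$. Put $s=\log(u/(1-u))$ and $g(s)=K(u)/\sqrt{u(1-u)}$. If $0<\epsilon<1/2$ and $I=\{s:\epsilon\le u\le1-\epsilon\}$, then
$$\int_I\phi(g)\,ds\ \ge\ \frac{\sigma^2}{a^2}\int_\epsilon^{1-\epsilon}K'(u)^2\,du-\sigma^2 . \tag{2.3}$$

**PROOF:** Concavity and nonnegativity give $-K/(1-u)\le K'\le K/u$, which is the same as $|g'|\le g/2$. Differentiation gives $g''-g/4=[u(1-u)]^{3/2}K''$, so that $dg'\le(g/4)\,ds$ as measures. Integration by parts yields
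$$\int_\epsilon^{1-\epsilon}K'^2du=\int_I\big(g'+(\tfrac12-u)g\big)^2ds=\int_I\Big(g'^2+\frac{g^2}4\Big)ds+\Big[(\tfrac12-u)g^2\Big]_{u=\epsilon}^{u=1-\epsilon},$$
and the last term is nonpositive.

Write $\ell=\sigma^2/a^2$. Define $\omega$ by $x\omega(x)=4\psi(ax)-\ell x^2$ on $[0,a]$ and $\omega=0$ on $[a,\infty)$. By the choice of $a$, the function $\omega$ is nonnegative and continuously differentiable. We claim that
$$\tfrac14x\omega(x)+v\,\omega'(x)+\ell\big(v+\tfrac14x^2\big)\le\phi(x),\qquad 0\le v\le x^2/4. \tag{2.4}$$
For $x\ge a$ this is immediate. For $x<a$ the left side is linear in $v$. It equals $e^{ax}-1$ at $v=x^2/4$, and it equals $\psi(ax)\le e^{ax}-1$ at $v=0$.

Taking $x=g$ and $v=g'^2$ in (2.4) gives
$$d\big(g'\omega(g)\big)\le\big[\phi(g)-\ell(g'^2+g^2/4)\big]ds .$$
Since $|g'\omega(g)|\le g\omega(g)/2\le\sigma^2/2$, integration over $I$ proves (2.3). ∎

The factor $\sigma^2/a^2$ corresponds to $g(s)=ae^{-|s-s_0|/2}$, for which $K'$ has a single jump. Over the whole line the two integrals in (2.3) are then $\sigma^2$ and $a^2$.

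## 3. INCREASING HAZARD RATES

The lifetimes $X_1,\dots,X_n$ are i.i.d. and absolutely continuous, with nondecreasing hazard rate $r$. The censoring times $C_1,\dots,C_n$ are i.i.d., independent of the lifetimes, with an arbitrary distribution $G$ on $(0,\infty]$. Complete samples and fixed censoring are included. One observes $X_i\wedge C_i$ and whether $X_i\le C_i$.

Let $P_{r,G}$ be the law of one observation, and identify $\lambda>0$ with a constant hazard rate. Define
$$\rho^2(r,\lambda)=\int\big(\sqrt{dP_{r,G}}-\sqrt{dP_{\lambda,G}}\big)^2,\qquad \Delta^2(r,G)=4\inf_{\lambda>0}\rho^2(r,\lambda).$$
For $c>0$ the alternatives are
$$\mathcal A_n(c,G)=\{r\text{ nondecreasing}:\ n\Delta^2(r,G)\ge c\sqrt{\log n}\}.$$
No smoothness or boundedness of $r$ is assumed.

Let $N(t)$ be the number of failures observed by time $t$, let $Y(t)$ be the number at risk, and let $V(t)=\int_0^tY$ be the total time on test. Let $t_1<\dots<t_D$ be the observed failure times. For $1\le k<D$ put
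$$W_k=\frac{V(t_k)}{V(\infty)},\qquad Z_k=\frac{\sqrt D\,(W_k-k/D)}{\sqrt{(k/D)(1-k/D)}},\qquad w_k=\frac1k+\frac1{D-k}.$$
The proposed statistic is
$$T=\frac1{\sigma\sqrt{2\log D}}\sum_{k=1}^{D-1}w_k\big(e^{aZ_k-a^2/2}-1\big), \tag{3.1}$$
with $T=0$ if $D<2$. As usual $\Phi$ is the standard normal c.d.f. and $\Phi(z_\alpha)=1-\alpha$, where $0<\alpha<1$. The following theorem is proved in Section 7.

**THEOREM 3.1** Let $(r_n,G_n)$ be any sequence as above for which $\mu=ED\to\infty$.

(a) If each $r_n$ is constant, then $T$ is asymptotically standard normal.

(b) If $\liminf n\Delta^2(r_n,G_n)/\sqrt{\log\mu}\ge c$, then $\liminf P(T>z)\ge\Phi(\kappa c-z)$ for every $z$.

**COROLLARY 3.1** Let $\chi_n^0$ be the test that rejects when $T>z_\alpha$ and $D\ge(\log n)^{1/4}$. Then, for every $c>0$,
$$\limsup_n\ \sup_{\lambda,G}E_{\lambda,G}\chi_n^0\le\alpha,\qquad \liminf_n\ \inf_G\ \inf_{r\in\mathcal A_n(c,G)}E_{r,G}\chi_n^0\ge\Phi(\kappa c-z_\alpha).$$

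**PROOF:** Along a null sequence with $\mu$ bounded, the condition on $D$ fails with probability tending to one. If $\mu\to\infty$, part (a) applies.

For the power, let $p_r$ be the probability that a failure is observed. Coupling two observations through a common censoring time gives $\rho^2(r,\lambda)\le2(p_r+p_\lambda)$. Also $p_\lambda\to P(C=\infty)\le p_r$ as $\lambda\to0$. Thus $c\sqrt{\log n}/16\le\mu\le n$ on $\mathcal A_n(c,G)$. The condition on $D$ then holds with probability tending to one, and part (b) applies. ∎

## 4. THE BAYES TEST

Fix $G$ and a constant hazard rate, which may be taken to be 1 by choice of the time unit. Let $E_0$ denote expectation under this null distribution. Put
$$y_1(t)=e^{-t}P(C>t),\quad p=\int_0^\infty y_1,\quad u(t)=\frac1p\int_0^ty_1,\quad v=\min(u,1-u),\quad \mu=np,\quad L=\log\mu .$$
Let $\Pi$ be a Poisson process on the time axis with mean measure
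$$\frac{c}{2a^2\sqrt L}\,\frac{du(t)}{v(t)}\qquad\text{on the set }\ \{e^{\sqrt L}/\mu\le v(t)\le e^{-\sqrt L}\}.$$
With $u(t^*)=1/2$, define the signed integral
$$h(t)=\int_{t^*}^t\beta\,d\Pi,\qquad \beta(t)=\frac a{\sqrt{\mu v(t)}} . \tag{4.1}$$
The process $h$ is nondecreasing and has independent increments. The prior $\pi_n$ is the distribution of the hazard rate $r=\max(1+h,1/2)$. Let $B_n$ be the Bayes factor of $\pi_n$ against the constant hazard rate 1. The proof of the next theorem is also deferred to Section 7.

**THEOREM 4.1** On a set of prior probability tending to one, $n\Delta^2(r,G)\ge(c-o(1))\sqrt{\log n}$. Under the null distribution, $B_n$ is uniformly integrable and
$$B_n=\exp\big(\kappa cT-\tfrac12\kappa^2c^2\big)+o_P(1). \tag{4.2}$$

It follows that Corollary 3.1 cannot be improved, even by a test that is told $G$ and the null value of $\lambda$.

**COROLLARY 4.1** Fix $G$ and $c>0$. Any tests $\chi_n$ with $\limsup E_0\chi_n\le\alpha$ satisfy
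$$\limsup_n\ \inf_{r\in\mathcal A_n(c,G)}E_{r,G}\chi_n\le\Phi(\kappa c-z_\alpha). \tag{4.3}$$
If the infimum converges to the right side, then $E_0|\chi_n-\chi_n^0|\to0$.

**PROOF:** Use the prior with $c$ replaced by $c'>c$. Put $b=\kappa c'$, $\vartheta=\exp(bz_\alpha-b^2/2)$ and $\chi_n^*=1\{B_n>\vartheta\}$. By Theorems 3.1(a) and 4.1,
$$E_0|\chi^*_n-\chi_n^0|\to0,\qquad E_0\chi_n^*\to\alpha,\qquad E_0\chi_n^*B_n\to\Phi(b-z_\alpha).$$
Moreover $E_0\chi_nB_n$ is the prior average of the power of $\chi_n$, and $\pi_n(\mathcal A_n(c,G))\to1$. Therefore
$$0\le E_0\big[|\chi_n^*-\chi_n|\,|B_n-\vartheta|\big]=E_0\big[(\chi_n^*-\chi_n)(B_n-\vartheta)\big]\le\Phi(b-z_\alpha)-\inf_{\mathcal A_n(c,G)}E_{r,G}\chi_n+o(1).$$
Letting $c'\downarrow c$ gives (4.3). It also gives the last assertion, because the limiting probability that $|B_n-\vartheta|\le\eta$ tends to zero with $\eta$, uniformly for $c'$ near $c$. ∎

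## 5. ORDERED NORMAL MEANS

The same argument settles Bartholomew's problem. Let $U_i=\theta_i+e_i$, $1\le i\le n$, where the $e_i$ are independent standard normal variables. The null hypothesis is that the $\theta_i$ are equal. The alternatives are
$$\theta_1\le\dots\le\theta_n,\qquad \sum_i(\theta_i-\bar\theta)^2\ge c\sqrt{\log n}. \tag{5.1}$$
Define $T$ by (3.1), with $D=n$ and $Z_k=\sum_{i\le k}(\bar U-U_i)/\sqrt{k(n-k)/n}$.

**THEOREM 5.1** The test that rejects when $T>z_\alpha$ has asymptotic level $\alpha$, and its minimum power over (5.1) converges to $\Phi(\kappa c-z_\alpha)$. No tests of asymptotic level $\alpha$ have a minimum power with larger upper limit.

The proof is in Section 7.

## 6. COMPUTATION AND COMPARISON

After sorting, $T$ is computed in $O(n)$ operations. Our limits are approached on the scale of $\log n$, so the normal critical value should not be relied on in moderate samples. For complete samples it is not needed: under the null hypothesis $W_1,\dots,W_{n-1}$ are uniform order statistics, and exact critical values can be simulated.

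For a complete sample let $d_i=V(t_i)-V(t_{i-1})$, with $t_0=0$. The likelihood ratio statistic based on these normalized spacings is
$$R=2\max_{\lambda_1\le\dots\le\lambda_n}\sum_i(\log\lambda_i-\lambda_id_i)-2\max_\lambda\sum_i(\log\lambda-\lambda d_i).$$

**THEOREM 6.1** (a) For normal means, the minimum power over (5.1) of the level $\alpha$ likelihood ratio test converges to $\Phi(c/\sqrt3-z_\alpha)$.

(b) For complete lifetimes, the minimum power over $\mathcal A_n(c,G)$ of the level $\alpha$ test based on $R$ is at most $\Phi(c/(2\sqrt3)-z_\alpha)+o(1)$.

**PROOF:** Let $\nu_n$ be the number of cycles of a uniform random permutation of $n$ objects. It is asymptotically normal with mean and variance $\log n$.

(a) The statistic is $\bar\chi^2(U)=\max(2\langle x,U\rangle-\|x\|^2)$, the maximum being over nondecreasing $x$ with sum zero. Under the null hypothesis it is chi-square with $\nu_n-1$ degrees of freedom (Barlow et al. (1972), Chapter 3). It is therefore asymptotically normal with mean $\log n$ and variance $3\log n$.

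We may center $\theta$. Adding $\theta$ to the maximizer for $e$ gives
$$\bar\chi^2(\theta+e)\ge\bar\chi^2(e)+\|\theta\|^2+2\langle\theta,e\rangle,$$
which bounds the power from below. For the reverse bound take $\theta=(-\tau,0,\dots,0)$ with $\tau^2(1-1/n)=c\sqrt{\log n}$. Dropping the constraints $x_1\le x_2$ and $\sum x_i=0$ gives $\bar\chi^2(U)\le U_1^2+\bar\chi^2(e_2,\dots,e_n)+O_P(1)$, and $U_1^2=(c+o_P(1))\sqrt{\log n}$.

(b) The first maximizer in $R$ is constant on the faces of the concave majorant of the partial sums of the $d_i$. For standard exponential data, the lengths $k_j$ and increments $\Gamma_j$ of these faces are distributed as the cycle lengths of a uniform permutation together with conditionally independent gamma variables of shapes $k_j$ (Abramson and Pitman (2011)). With $f_k(x)=2(x-k-k\log(x/k))$ we have
$$R=\sum_jf_{k_j}(\Gamma_j)-f_n\Big(\sum_j\Gamma_j\Big).$$
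Given $k_j=k$, a summand has mean $1+O(1/k)$, variance $2+O(1/k)$ and bounded third moment. Since $E\sum1/k_j\le\sum k^{-2}$, the statistic $R$ is also asymptotically normal with mean $\log n$ and variance $3\log n$.

Now add a constant $\tau$ to every lifetime. The hazard rate is still nondecreasing. Its Hellinger affinity with the rate $\lambda$ is $2\sqrt\lambda\,e^{-\lambda\tau/2}/(1+\lambda)$, so $\Delta^2=4\tau+O(\tau^2)$. It thus belongs to $\mathcal A_n(c,G)$ for some $\tau$ with $n\tau\sim c\sqrt{\log n}/4$. Only $d_1$ changes, and it increases by $n\tau$. The first maximum does not increase, so $R$ increases by at most $2n\tau/\bar X=(c/2+o_P(1))\sqrt{\log n}$. ∎

To guarantee the same limiting power as $T$, the likelihood ratio test therefore needs a squared separation larger by the factor $\sqrt3\kappa\approx2.31$ for normal means. This is an efficiency of $0.43$. For complete lifetimes the factor is at least $2\sqrt3\kappa\approx4.63$. These comparisons concern the worst alternative, and do not say that $T$ is more powerful at each one.

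## 7. PROOFS OF THEOREMS

Until the end of the proof of Theorem 3.1 we fix a sequence $(r_n,G_n)$ with $\mu\to\infty$ and suppress $n$. Let $y(t)=P(X\wedge C>t)$ and $p=\int_0^\infty ry$, so that $\mu=np$. All time integrals are over $\{y>0\}$. Neither $T$ nor $\Delta$ depends on the time unit, which we choose so that $\int_0^\infty y=p$. A constant hazard rate then equals 1. The following notation is used.

(i) For a function $F$ of time, $\bar F(t)=F(\infty)-F(t)$.

(ii) $u(t)=p^{-1}\int_0^try$, $\ A=\mu u=EN$, $\ q=\min(A,\bar A)$, $\ s=\log(A/\bar A)$.

(iii) $K(t)=p^{-1}\int_0^t(1-r)y$, and $g=\sqrt\mu\,K/\sqrt{u(1-u)}$.

(iv) $\Lambda(t)=\int_0^trY$, $\ M=N-\Lambda$, $\ Q=Y/(ny)-1$.

(v) $L=\log\mu$, $\ m=L^{1/4}$, $\ H=(\log L)^2$, $\ I=\{s:q\ge m\}$.

The process $M$ is a martingale with predictable variation $\Lambda$. As a function of $u\in(0,1)$, $K$ has derivative $K'=1/r-1$, with $K(0+)\ge0$ and $K(1-)=0$. It is therefore concave and nonnegative. We shall use
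$$|K'|\le\mu K/q\le g/\sqrt q,\qquad y\ge p(1-u),\qquad E|Q|\le(ny)^{-1/2}\le\bar A^{-1/2}. \tag{7.1}$$
All $O_P$ terms are uniform in $t$, $s$ and $k$ over the ranges stated.

**LEMMA 7.1** If $g\le H$ on $I$, then
$$n\Delta^2\le(1+o(1))\,\mu\int_{q\ge m}K'^2\,du+O(m).$$

**PROOF:** Let $y_\lambda(t)=e^{-\lambda t}P(C>t)$. The hazard rate $(r+\lambda)/2$ has at-risk probability $\sqrt{yy_\lambda}$. Subtracting the affinity of $P_{r,G}$ and $P_{\lambda,G}$ from the total mass of $P_{(r+\lambda)/2,G}$ gives
$$\rho^2(r,\lambda)=\int(\sqrt r-\sqrt\lambda)^2\sqrt{yy_\lambda}\,dt. \tag{7.2}$$

Take $\lambda=1$, and let $[t_-,t_+]$ be the time interval on which $q\ge m$. There $|K'|\le H/\sqrt m\to0$. Also
$$n\int_0^{t_-}(r+1)y=2m+\mu K(t_-)=O(m).$$
By (7.1), $\int_0^{t_+}|r-1|\,dt\le\int_0^{t_+}|dK|/(1-u)=O(m/\mu+H/\sqrt m)$. Hence $y_1/y\to1$ uniformly on $[0,t_+]$.

The interval $[0,t_-]$ thus contributes $O(m/n)$ to (7.2). On $[t_-,t_+]$,
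$$(\sqrt r-1)^2y\,dt=p\big(1-\sqrt{1+K'}\big)^2du=(1+o(1))\,\tfrac14pK'^2\,du .$$

The contribution of $(t_+,\infty)$ is at most twice the probability of observing a failure after $t_+$ under the hazard rate $(r+1)/2$. Given that a unit is at risk at $t_+$, this probability under a hazard rate $\tilde r$ is $E[1-\exp(-\int_{t_+}^C\tilde r)\mid C>t_+]$. Beyond $t_+$ we have $(r+1)/2\le3r/2$, and $1-e^{-3x/2}\le\frac32(1-e^{-x})$. The contribution is therefore at most $(3+o(1))\,p(1-u(t_+))=O(m/n)$. ∎

**LEMMA 7.2** On an enlarged probability space there is a Brownian motion $\mathcal W$ on $[0,\mu]$ such that, for all $t$,
$$M-\mathcal W(A)=O_P\big((1+A)^{1/3}\big),\qquad \bar M-[\mathcal W(\mu)-\mathcal W(A)]=O_P\big((1+\bar A)^{1/3}\big),$$
$$N-A=O_P\big((1+A)^{2/3}\big),\qquad \bar N-\bar A=O_P\big((1+\bar A)^{2/3}\big).$$

**PROOF:** Cut $[0,\mu]$ at the points $\mu2^{-j}$ and $\mu-\mu2^{-j}$, for all $j\ge1$ with $\mu2^{-j}\ge1$. Through $A$ this divides time into blocks. Let $N_i,\Lambda_i,M_i,A_i$ denote increments within block $i$, and let $b_i$ be the total increment of $A$ there. Then $1\le b_i\le n/4$, and $\sum b_i^{-\eta}$ is bounded for each $\eta>0$.

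Apply Doob's inequality to $M_i$, and to $(N_i-A_i)/(1-A_i/n)$, which is a martingale in its own filtration. This gives
$$E\sup(N_i-A_i)^2+E\sup(\Lambda_i-A_i)^2=O(b_i).$$
Thus $\max_ib_i^{-2/3}\sup|N_i-A_i|=O_P(1)$. Moreover, outside an event of probability $O(z^{-2})$, we have $\sup|\Lambda_i-A_i|\le zb_i^{3/5}$ for all $i$.

The $N_i$ have continuous compensators and no common jumps. By the multivariate time change theorem (Aalen and Hoem (1978)), $N_i=\Pi_i(\Lambda_i)$ for independent unit Poisson processes $\Pi_i$. By the Komlós–Major–Tusnády approximation (Ethier and Kurtz (1986), Section 7.5), there are independent Brownian motions $\mathcal W_i$ such that
$$\sup_{x\ge0}|\Pi_i(x)-x-\mathcal W_i(x)|/\log(2+x)$$
has a finite mean not depending on $i$.

For fixed $z$, the oscillation of $\mathcal W_i$ on $[0,(1+z)b_i]$ over lags at most $zb_i^{3/5}$ has mean $O(b_i^{0.31})$. Since $\sum b_i^{0.31-1/3}$ is bounded,
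$$\max_i\ b_i^{-1/3}\sup|M_i-\mathcal W_i(A_i)|=O_P(1).$$
Form $\mathcal W$ by joining the pieces $\mathcal W_i|_{[0,b_i]}$. Summing the errors over the blocks to the left or to the right of $t$, whose sizes are geometric, proves the lemma. ∎

Define
$$\xi(s)=\frac{u\mathcal W(\mu)-\mathcal W(\mu u)}{\sqrt{\mu u(1-u)}},\qquad \mathcal E=e^{a\xi-a^2/2},\qquad S=\sum_kw_ke^{aZ_k-a^2/2}.$$
The process $\xi$ is stationary Gaussian with covariance $e^{-|s-s'|/2}$. Hence $\mathcal E$ has mean one and a positive covariance function, whose integral is $\sigma^2$ by (2.2). By the law of the iterated logarithm,
$$\frac{|\mathcal W(A)|}{\sqrt{1+A}}+\frac{|\mathcal W(\mu)-\mathcal W(A)|}{\sqrt{1+\bar A}}=O_P(\sqrt{\log L}). \tag{7.3}$$
In particular $\sup_I|\xi|=O_P(\sqrt{\log L})$ and $\sup_I\mathcal E=O_P(L^{1/100})$.

**LEMMA 7.3** Let $\gamma=\min(1,H/\sup_Ig)$ and $\varepsilon=(m/q)^{1/8}$. There is a nonnegative $\Xi=O_P(1)$ such that, with probability tending to one,
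$$S\ge\int_I\mathcal E\,e^{a\gamma g-\Xi\varepsilon}\,ds. \tag{7.4}$$
If $r$ is constant, then $S=\int_I\mathcal E\,ds+o_P(\sqrt L)$.

**PROOF:** Put $V^*=(1-\gamma)\Lambda+\gamma V$, and define $Z_k^*$ from $V^*$ as $Z_k$ was defined from $V$. Since $d\Lambda=r\,dV$ and $r$ is nondecreasing, $\Lambda(t)/\Lambda(\infty)\le V(t)/V(\infty)$. The ratio $V^*(t)/V^*(\infty)$ lies between these two, so $Z_k\ge Z_k^*$. We have
$$V^*-N=\gamma\mu K+J-M,\qquad J(t)=\gamma\mu\int_0^tQ\,dK .$$

To bound $J$, consider the random variable $\int m^{-1/6}(q\vee m)^{-1/3}|dJ|$. Its mean is bounded, by (7.1), as follows.

- On $\{q\ge m\}$ we have $\gamma|K'|\le H/\sqrt q$. The contribution is at most $2Hm^{-1/6}\int_m^\infty q^{-4/3}dq=o(1)$.
- On $\{A<m\}$ the variation of $\gamma\mu K$ is at most $2m+H\sqrt m$, and $E|Q|=O(\mu^{-1/2})$. The contribution is $o(1)$.
- On $\{\bar A<m\}$ we have $-1\le\gamma K'\le H/\sqrt m\le1$. The contribution is at most $m^{-1/2}\int_0^mq^{-1/2}dq=2$.

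Consequently
$$J=O_P\big(m^{1/6}(A\vee m)^{1/3}\big),\qquad \bar J=O_P\big(m^{1/6}(\bar A\vee m)^{1/3}\big). \tag{7.5}$$
Since $K(\infty)=0$, it follows that $D/V^*(\infty)=1+O_P(\mu^{-1/2})$.

With $x=k/D$ and all processes evaluated at $t_k$, we have the identity
$$Z_k^*=\frac D{V^*(\infty)}\left\{\frac{\gamma\mu K}{\sqrt{Dx(1-x)}}+\sqrt{1-x}\,\frac{J-M}{\sqrt k}-\sqrt x\,\frac{\bar J-\bar M}{\sqrt{D-k}}\right\}. \tag{7.6}$$
Suppose that $q_k=\min(k,D-k)\ge m/2$. By Lemma 7.2, the ratios $A/k$, $\bar A/(D-k)$ and $\mu/D$ are $1+O_P(q_k^{-1/3})$. With probability tending to one, $s(t_k)$ is then within a bounded distance of $I$, so $\gamma g=O(H)$ there because $|g'|\le g/2$. Lemma 7.2, (7.3) and (7.5) now give
$$Z_k^*=(\gamma g+\xi)(s(t_k))+O_P\big(Hq_k^{-1/3}+(m/q_k)^{1/6}\big).$$

Let $s_k=\log(k/(D-k))$. Then $s_{k+1}-s_k=w_k(1+O(1/q_k))$, and each $s\in[s_k,s_{k+1})$ is within $O_P(q_k^{-1/3})$ of $s(t_k)$. The Hölder norm of order $2/5$ of $\xi$ on an interval of length two has all moments. Its maximum over $O(L)$ such intervals is thus $O_P(L^{1/100})$. Since $H$ and $L^{1/100}$ are $o(m^{1/8})$, we obtain
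$$Z_k^*=\gamma g(s)+\xi(s)+O_P(\varepsilon(s)),\qquad s\in I\cap[s_k,s_{k+1}). \tag{7.7}$$
With probability tending to one, the intervals $[s_k,s_{k+1})$ with $q_k\ge m/2$ cover $I$. This proves (7.4).

If $r$ is constant, then $K=J=0$ and $Z_k=Z_k^*$. On $I$ we have $\varepsilon\le1$ and $\int_I\varepsilon\,ds=O(1)$. By (7.7), $S$ therefore differs from $\int_I\mathcal E$ by $O_P(L^{1/100})$, apart from the terms with $q_k\le2m$.

To bound those terms, note that Lemma 7.2 gives $1+A=O_P(k)$ and $1+\bar A=O_P(D-k)$ at $t_k$, for all $1\le k<D$. By (7.3) and (7.6), $\max_k|Z_k|=O_P(\sqrt{\log L})$. The terms in question have total weight $O(\log L)$, so they contribute $o_P(\sqrt L)$. ∎

**PROOF OF THEOREM 3.1:** The length of $I$ and $\sum w_k$ are both $2L+O_P(\log L)$, and $\log D/L\to1$ in probability. The process $\mathcal E$ is stationary, has all moments, and is strongly mixing at an exponential rate. By the central limit theorem for such processes (Ibragimov and Linnik (1971), Chapter 18),
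$$T_0=\frac1{\sigma\sqrt{2L}}\int_I(\mathcal E-1)\,ds$$
is asymptotically standard normal. Part (a) follows from Lemma 7.3.

For (b) we may pass to a subsequence along which either $\gamma<1$ or $\gamma=1$.

Suppose that $\gamma<1$. Then $\gamma g$ attains the value $H$ in $I$, and so is at least $H/2$ on a subinterval of length one. By (7.4), $S\ge\exp(aH/2-O_P(\sqrt{\log L}))$. Hence $S/L\to\infty$ and $T\to\infty$ in probability.

Suppose that $\gamma=1$. Put $f=\phi(g)$ and $F=\int_If\,ds$. On $I$ we have $1+f\le e^{ag}$ and $\sup f=O(H^2)$. By (7.4),
$$S\ge\int_I(1+f)\,\mathcal E\,(1-\Xi\varepsilon)\,ds=\int_I\mathcal E\,ds+\int_If\mathcal E\,ds-o_P(\sqrt L).$$
The variable $\int_If\mathcal E$ has mean $F$ and variance at most $\sigma^2F\sup f$. It therefore equals $(1+o_P(1))F+o_P(\sqrt L)$. Theorem 2.1, applied to $\sqrt\mu K$, and Lemma 7.1 give
$$F\ge(1-o(1))\frac{\sigma^2}{a^2}\,n\Delta^2-O(m).$$
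Using (2.1), we conclude that $T\ge T_0+\kappa c-o_P(1)$. ∎

**PROOF OF THEOREM 4.1:** We return to the notation of Section 4. In the coordinate $-\log v$, the points of $\Pi$ on the two sides of $t^*$ form independent Poisson processes $\mathcal P_-$ and $\mathcal P_+$ on $[\sqrt L,L-\sqrt L]$. Each has intensity $\iota=c/(2a^2\sqrt L)$. Their total number of points $\nu$ has mean asymptotic to $c\sqrt L/a^2$.

Put $\zeta_\pm(s)=\sum_{x\in\mathcal P_\pm}e^{-|s-x|/2}$. For two realizations $h$ and $\tilde h$ we have $h\tilde h\ge0$, and direct integration gives
$$\mu\int h\tilde h\,du=a^2\sum_\pm\ \sum_{x\in\tilde{\mathcal P}_\pm}\zeta_\pm(x). \tag{7.8}$$
When $\nu\le2E\nu$,
$$\sup|h|\le a\nu e^{-\sqrt L/2}=o(1/L), \tag{7.9}$$
so that $r=1+h$. Note also that $dt\le du/(1-u)$ where $u<1$, since $y_1\ge p(1-u)$.

*Separation.* Suppose that $\nu=(1+o(1))E\nu$. By (7.8), $a^2\nu\le\mu\int h^2du\le a^2\nu^2$. By (7.2), $\rho^2(r,1)=O(L/n)$.

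In computing $\Delta$ we need only consider $\lambda$ with $\rho(r,\lambda)\le\rho(r,1)$, and then $\rho(1,\lambda)\le2\rho(r,1)$. Comparing the at-risk probabilities at a fixed time shows that $|\lambda-1|=O(\sqrt{L/n})$. On $\{u\le1-1/\mu\}$ we have $t\le L$, so $\sqrt{yy_\lambda}/y_1\to1$ uniformly there. Restrict (7.2) to the set $\mathcal O=\{v\le e^{-\sqrt L},\ u\le1-1/\mu\}$. This gives
$$4n\rho^2(r,\lambda)\ge(1-o(1))\,\mu\int_{\mathcal O}(h-\lambda+1)^2du .$$
Here $\mu\int_{\mathcal O}(\lambda-1)^2du=O(Le^{-\sqrt L})$, and $\mu\int_{\mathcal O^c}h^2du\le\sup h^2$. Both tend to zero. Hence
$$n\Delta^2\ge(1-o(1))a^2\nu=(c-o(1))\sqrt{\log n}.$$

*Second moment.* Let $h$ and $\tilde h$ satisfy (7.9). Then $r\tilde r=(r+\tilde r-1)+h\tilde h$, and $r+\tilde r-1$ is a hazard rate. Therefore
$$\int\frac{dP_{r,G}\,dP_{\tilde r,G}}{dP_{1,G}}=1+\int h\tilde h\,\exp\Big[-\int_0^t(h+\tilde h)\Big]y_1\,dt .$$
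The functions $h$ and $\tilde h$ are negative only before $t^*$, so the exponential factor is at most $1+o(1)$. By (7.8), there are constants $a_n\to a$ such that the $n$th power of this expression is at most
$$\exp\Big[a_n^2\sum_\pm\sum_{x\in\tilde{\mathcal P}_\pm}\zeta_\pm(x)\Big]. \tag{7.10}$$
The mean of (7.10) over unrestricted Poisson processes $\tilde{\mathcal P}_\pm$ is at most $e^{\iota\Theta}$, where
$$\Theta=\sum_\pm\int_{-\infty}^\infty\big(e^{a_n^2\zeta_\pm(s)}-1\big)ds .$$

Since $e^x-1$ is superadditive for $x\ge0$, (2.2) gives $\Theta\ge4\psi(a_n^2)\nu$. On the other hand,
$$E\Theta=2\int_{-\infty}^\infty(e^{\iota j(s)}-1)\,ds,\qquad j(s)=\int_{\sqrt L}^{L-\sqrt L}\big[\exp(a_n^2e^{-|s-x|/2})-1\big]dx\le4\psi(a_n^2).$$
As $\iota\to0$, this yields $E\Theta=(1+o(1))\sigma^2E\nu$. The nonnegative variable $\Theta-4\psi(a_n^2)\nu$ thus has mean $o(\sqrt L)$. Consequently there are events $\Omega_n$, of prior probability tending to one, on which
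$$\nu=(1+o(1))E\nu,\qquad \iota\Theta\le\frac{\sigma^2c^2}{2a^4}+o(1)=\kappa^2c^2+o(1).$$
Let $B_n^*$ be the Bayes factor for the prior conditioned on $\Omega_n$, and put $b=\kappa c$. We have shown that $\limsup E_0B_n^{*2}\le e^{b^2}$. Also $E_0|B_n-B_n^*|\le2\pi_n(\Omega_n^c)\to0$. In particular $B_n$ is uniformly integrable.

*Identification.* Let $e_k(x)=\min(k,e^{bx-b^2/2})$, and let $\mathcal N$ be standard normal. On $\Omega_n$ the expected number of failures is $(1+o(1))\mu$, so Theorem 3.1(b) applies uniformly there. Since $e_k$ is bounded, continuous and nondecreasing,
$$\liminf_nE_0B_n^*e_k(T)\ge Ee_k(\mathcal N+b).$$
Together with Theorem 3.1(a), this gives
$$\limsup_nE_0\big(B_n^*-e_k(T)\big)^2\le e^{b^2}-2Ee_k(\mathcal N+b)+Ee_k(\mathcal N)^2 .$$
The right side tends to zero as $k\to\infty$, which proves (4.2). ∎

**PROOF OF THEOREM 5.1:** Take $\mu=n$. Let $K$ be the linear interpolation of $K(k/n)=n^{-1}\sum_{i\le k}(\bar\theta-\theta_i)$. It is concave and nonnegative, and $n\int_0^1K'^2=\sum(\theta_i-\bar\theta)^2$. Now $Z_k=g(s_k)+\xi(s_k)$ exactly, with $\xi$ distributed as before.

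If $g(s_k)>H$ for some $k$, then $g(s_j)\ge H/2$ whenever $|s_j-s_k|\le1$. These indices have total weight bounded away from zero, so $T\to\infty$ in probability.

Otherwise $g=O(H)$ on $[s_1,s_{n-1}]$, and $|K'|=O(H/\sqrt{q\vee1})$ everywhere. Then $n\int_{q<m}K'^2=O(H^2\log m)$, which replaces Lemma 7.1. Relation (7.7) holds for $Z_k$, with $\gamma=1$, by the continuity estimates for $g$ and $\xi$. The proof of Theorem 3.1 now gives both the null limit and the lower bound on the power.

For the converse use the process $h$ of (4.1), regarded as a function of $u\in(0,1)$, and let $\theta_i$ be its average over $((i-1)/n,i/n]$. The null expectation of the product of two likelihood ratios is $\exp\langle\theta,\tilde\theta\rangle$. Averaging does not increase the inner product of two nested indicators, so $\langle\theta,\tilde\theta\rangle$ is at most the right side of (7.8).

Each indicator covers at least $e^{\sqrt L}-1$ whole cells. Hence $\|\theta\|^2\ge(1-o(1))a^2\nu$, while $n\bar\theta^2\le a^2\nu^2e^{-\sqrt L}\to0$ on $\Omega_n$. This gives the separation. The second moment and identification steps, and the proof of Corollary 4.1, then apply without change. ∎
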